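# A SHORT PROOF OF THE BERNSTEIN–VON MISES THEOREM FOR THE PROPORTIONAL HAZARD MODEL

Claude

*Autonomous unpublished manuscript*

Kim (2006) proved a joint Bernstein–von Mises theorem for the regression coefficients and the baseline cumulative hazard function in the proportional hazard model under neutral to the right priors. We give a short proof of the full result, including the almost sure $L_1$ convergence of the posterior density of the coefficients. Both the marginal and the conditional limit are derived from one elementary estimate, which says that each rescaled posterior jump is nearly a standard exponential variable.

**1. Introduction.** In the proportional hazard model of Cox [5], the maximum partial likelihood estimator and Breslow's estimator of the baseline cumulative hazard function (c.h.f.) are jointly asymptotically normal [1, 25]. The classical Bayesian treatment of the model gives the baseline distribution a neutral to the right prior [9]. Kalbfleisch [15] used gamma processes, Hjort [11] used beta processes, and Kim and Lee [17] computed the posterior for a general prior of this type.

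Nonparametric posteriors need not even be consistent [8], so agreement between Bayesian and frequentist inference has to be proved. Kim and Lee [19] did this for censored data without covariates, and Kim [16] did it for the proportional hazard model. Kim's theorem remains in use; see [13] for a recent application and [10, Chapter 13] for a textbook account of the area. Related theorems cover other regression models [6, 7], data-dependent priors [2], and priors placed on the hazard rate itself [4, 22]. The generalized posterior built directly from the partial likelihood is treated in [18, 21]. The difficulty in Kim's theorem is to compare the true posterior with that simpler object.

The proof in [16] compares the log marginal likelihood with the log partial likelihood through their derivatives of orders zero to three. It controls the tails with a second, modified partial likelihood. A separate analysis of the moments of the jumps, up to order four, then gives the limit of the c.h.f.

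We start instead from the jumps. After a change of variable, the posterior density of each jump relative to the standard exponential law is $1+O(n^{-a})$ in $L_2$, with $a>1/2$. This estimate takes a few lines and is used twice.

1. By Fisher's identity, the score of the marginal likelihood is a posterior expectation over the jumps. It therefore differs from Cox's score by $O(n^{1-a})=o(\sqrt n)$. No higher derivative of the marginal likelihood is needed.
2. The squared errors add up to $O(n^{1-2a})\to0$. All the jumps can therefore be replaced at once, in total variation, by independent exponential variables.

For the tails, one explicit integral bounds the marginal likelihood in terms of the ordinary partial likelihood.

The individual tools are known. The approximating model, with the partial likelihood and exponential jumps, is the Poisson form Bayesian bootstrap of Kim and Lee [18]. The division into a marginal and a conditional theorem, and the use of concavity in the tails, follow [16]; for concavity arguments in general see [3, 12, 21]. The resemblance of these priors to a gamma process on the logarithmic scale is noted in [2]. Fisher's identity is familiar from missing data problems [20], and the product argument is the $L_2$ form of Kakutani's [14]. Our contribution is to combine them so that one estimate suffices. We quote only the posterior formula of [17], which is also the starting point of [16], the Glivenko–Cantelli theorem, and the invariance principle for independent summands.

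Section 2 recalls the posterior and Section 3 states the theorems. Section 4 derives them from three lemmas, which are proved in the Appendix.

**2. Neutral to the right priors and their posteriors.** Given a covariate $Z_j\in R^p$, the survival time $X_j$ has survival function $(1-F)^{\exp(\beta^TZ_j)}$. The censoring time $C_j$ has distribution function $G$ and is independent of $(X_j,Z_j)$. The subjects are i.i.d., and the data $D_n$ consist of $T_j=\min(X_j,C_j)$, $\delta_j=\mathbf 1\{X_j\le C_j\}$ and $Z_j$ for $j\le n$.

Under the prior, $\beta$ has probability density $\pi$ and is independent of the c.h.f. $A$ of $F$. The process $A$ is the sum of its jumps, whose times and sizes form a Poisson process with mean measure (the Lévy measure)

$$\nu(dt,dx)=\frac{g_t(x)}{x}\,dx\,\lambda(t)\,dt,\qquad 0<x<1. \tag{1}$$

Here $\int_0^1g_t(x)\,dx=1$, and $\lambda$ is bounded and positive on $(0,\tau)$, where $\tau$ is the end of the study.

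Under the conditions of Section 3 the uncensored times are distinct. Denote them by $t_1<\dots<t_q$, where $q\le n$, and let $z_i$ be the covariate of the subject who fails at $t_i$. Put

$$S(t,\beta)=\sum_{j=1}^n e^{\beta^TZ_j}\mathbf 1\{T_j\ge t\},\qquad S_i=S(t_i,\beta),\qquad w_i=e^{\beta^Tz_i},\qquad \theta_i=\frac{w_i}{S_i}.$$

THEOREM 2.1 (Kim and Lee [17]). (i) *Given $\beta$ and $D_n$,*

$$A(t)=A^c(t)+\sum_{t_i\le t}\xi_i,$$

*where $A^c,\xi_1,\dots,\xi_q$ are independent, $A^c$ has Lévy measure $(1-x)^{S(t,\beta)}\nu(dt,dx)$, and the law of $\xi_i$ is proportional to*

$$\bigl(1-(1-x)^{w_i}\bigr)(1-x)^{S_i-w_i}\,\frac{g_{t_i}(x)}{x}\,dx. \tag{2}$$

(ii) *Let $J_i(\beta)$ be the total mass of* (2). *Then $\pi(\beta\mid D_n)\propto\pi(\beta)e^{-\rho_n(\beta)}\prod_{i}J_i(\beta)$, where*

$$\rho_n(\beta)=\int_0^\tau\!\!\int_0^1\bigl(1-(1-x)^{S(t,\beta)}\bigr)\,\nu(dt,dx). \tag{3}$$

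In [16], $\rho_n$ is written as a sum over subjects, which telescopes to (3). We have also dropped the factors $\lambda(t_i)$, which depend on neither $x$ nor $\beta$.

**3. Main result.** The data are generated with parameters $\beta_0$ and $F_0$, and $A_0$ is the c.h.f. of $F_0$. With $z^{\otimes0}=1$, $z^{\otimes1}=z$ and $z^{\otimes2}=zz^T$, define

$$s_k(t)=\mathrm E\bigl[Z_1^{\otimes k}e^{\beta_0^TZ_1}\mathbf 1\{T_1\ge t\}\bigr],\qquad U_0(t)=\int_0^t\frac{dA_0}{s_0},\qquad e_0(t)=\int_0^t\frac{s_1}{s_0}\,dA_0,$$

and let

$$I_0=\int_0^\tau\Bigl(\frac{s_2}{s_0}-\Bigl(\frac{s_1}{s_0}\Bigr)^{\otimes2}\Bigr)s_0\,dA_0$$

be Cox's information matrix. We assume throughout:

- (A1) $A_0$ is absolutely continuous.
- (A2) $F_0(\tau)<1$ and $G(\tau-)<G(\tau)=1$.
- (A3) $|Z_1|\le M$ almost surely, for a constant $M$.
- (A4) $I_0$ is nonsingular.
- (A5) $\pi$ is continuous and positive at $\beta_0$.

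In [16], (A4) is phrased as absence of collinearity. Nonsingularity of $I_0$ is what is used there, and the statement of the theorem presupposes it. It holds when $A_0(\tau)>0$ and no nontrivial linear combination of the covariates is almost surely constant.

The conditions on the Lévy measure are those of [16]:

- (C1) For some $\varsigma>0$, $(1-x)^{1-\varsigma}g_t(x)$ is bounded over $t\in[0,\tau]$ and $x\in(0,1)$.
- (C2) There are $\alpha>1/2$, $\varepsilon>0$ and a function $k$, bounded away from $0$ and $\infty$ on $[0,\tau]$, such that $|g_t(x)-k(t)|/x^\alpha$ is bounded over $t\in[0,\tau]$ and $x\in(0,\varepsilon]$.

The log partial likelihood is $l_n(\beta)=\sum_i\log\theta_i$, and $\hat\beta$ denotes its maximizer. Put $\hat A_\beta(t)=\sum_{t_i\le t}1/S_i$, so that $\hat A=\hat A_{\hat\beta}$ is Breslow's estimator. The space $D[0,\tau]$ carries the uniform norm and the projection $\sigma$-field, as in [23], and $W$ is a standard Brownian motion. The following are Theorems 3.1–3.3 of [16].

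THEOREM 3.1. *Assume* (C1) *and* (C2). *Let $f_n$ be the posterior density of $\sqrt n(\beta-\hat\beta)$ and $\phi$ the $N(0,I_0^{-1})$ density. Then $\|f_n-\phi\|_1\to0$ almost surely.*

THEOREM 3.2. *Assume* (C1) *and* (C2). *Almost surely, for every $h\in R^p$,*

$$\mathcal L\bigl(\sqrt n(A-\hat A)\bigm|\sqrt n(\beta-\hat\beta)=h,\ D_n\bigr)\xrightarrow{d}W\circ U_0-h^Te_0\quad\text{in }D[0,\tau].$$

THEOREM 3.3. *Assume* (C1) *and* (C2), *and let $H\sim N(0,I_0^{-1})$ be independent of $W$. Almost surely,*

$$\mathcal L\bigl(\sqrt n(A-\hat A,\ \beta-\hat\beta)\bigm|D_n\bigr)\xrightarrow{d}(W\circ U_0-H^Te_0,\ H)\quad\text{in }D[0,\tau]\times R^p.$$

PROOF. Let $\Phi$ be continuous and measurable on the product space, with $|\Phi|\le1$. Let $\psi_n(h)$ be the expectation of $\Phi(\sqrt n(A-\hat A),h)$ under the conditional law in Theorem 3.2. That theorem gives $\psi_n(h)\to\psi(h)=\mathrm E\,\Phi(W\circ U_0-h^Te_0,h)$ for every $h$. By Theorem 3.1 and dominated convergence,

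$$\Bigl|\int\psi_nf_n-\int\psi\phi\Bigr|\le\|f_n-\phi\|_1+\int|\psi_n-\psi|\,\phi\to0.\qquad\square$$

EXAMPLE (Beta and gamma processes). Let $b(t)$ be bounded away from $0$ and $\infty$. The beta process with scale $b$ has $g_t(x)\propto(1-x)^{b(t)-1}$. The gamma process has $g_t(x)\propto x(1-x)^{b(t)-1}/|\log(1-x)|$. Both satisfy (C1) with $\varsigma=\inf b$ and (C2) with $\alpha=1$.

**4. Proof of the main results.** Write $\nabla$ for differentiation in $\beta$ and $\mathrm E_\beta$ for expectation given $\beta$ and $D_n$. The first lemma collects classical facts about the data [1, 25] and does not involve the prior.

LEMMA 1. *The following hold almost surely.*

(i) *The uncensored times are distinct and lie in $(0,\tau)$. The fraction of the $T_j$ equal to $\tau$ has a positive limit.*

(ii) *For every sequence $\beta_n\to\beta_0$, uniformly in $t\in[0,\tau]$,*

$$-\frac1n\nabla^2l_n(\beta_n)\to I_0,\qquad \sum_{t_i\le t}\frac{n}{S(t_i,\beta_n)^2}\to U_0(t),\qquad \nabla\hat A_{\beta_n}(t)\to-e_0(t).$$

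(iii) *The function $l_n$ is concave. There are $c,\eta>0$ such that, for large $n$, all eigenvalues of $-\nabla^2l_n$ are at least $2cn$ on $\{|\beta-\beta_0|\le2\eta\}$. Moreover, $\hat\beta$ exists for large $n$ and tends to $\beta_0$.*

Fix a data sequence with these properties and with $|Z_j|\le M$ and $T_j\le\tau$ for all $j$. No further null set will be discarded, and $n$ is always taken large. All $O(\cdot)$ terms are uniform in $i$, in $t\in[0,\tau]$ and in $\beta$ in any fixed compact set. The letter $C$ denotes constants not depending on $n$. By (A3) and Lemma 1(i),

$$S=O(n),\qquad 1/S=O(1/n),\qquad\theta_i=O(1/n). \tag{4}$$

For every $\beta$ we also have $|\nabla S|\le MS$ and $\theta_i<1$.

We now change variables. Under $x=1-e^{-y}$,

$$\frac{g_t(x)}{x}\,dx=k(t)\,\frac{\gamma_t(y)}{y}\,dy,\qquad\text{where}\quad\gamma_t(y)=\frac{y}{e^y-1}\,\frac{g_t(1-e^{-y})}{k(t)}.$$

Let $a=\min(\alpha,1)>1/2$. There is $K\ge1$ such that

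$$\gamma_t(y)\le K,\qquad|\gamma_t(y)-1|\le Ky^a\qquad(y>0,\ 0\le t\le\tau). \tag{5}$$

Indeed, (C1) gives $\gamma_t(y)\le C(1+y)e^{-\varsigma y}$, which is bounded. The second bound holds for small $y$ by (C2), and for the remaining $y$ by the first bound.

With $v=S_iy$, the measure (2) becomes $k(t_i)\,\theta_i\,u_i(v)e^{-v}dv$, where

$$u_i(v)=\frac{e^{\theta_iv}-1}{\theta_iv}\,\gamma_{t_i}(v/S_i).$$

Put $m_i=\int_0^\infty u_i(v)e^{-v}dv$. Then the rescaled jump $V_i=-S_i\log(1-\xi_i)$ has density $u_i(v)e^{-v}/m_i$. Also $J_i=k(t_i)\theta_im_i$, so that

$$\pi(\beta\mid D_n)\propto\pi(\beta)\,e^{l_n(\beta)+r_n(\beta)},\qquad r_n=-\rho_n+\sum_i\log m_i. \tag{6}$$

The next lemma is the basic estimate.

LEMMA 2. *We have $\int_0^\infty(u_i-1)^2e^{-v}dv=O(n^{-2a})$. Consequently,*

$$m_i=1+O(n^{-a}),\qquad\mathrm E_\beta V_i=1+O(n^{-a}),\qquad\int_0^\infty\Bigl(\frac{u_i}{m_i}\Bigr)^2e^{-v}dv=1+O(n^{-2a}). \tag{7}$$

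4.1. *Proof of Theorem* 3.1. We need a local and a global bound on the remainder in (6).

LEMMA 3. (i) $\nabla r_n=O(n^{1-a})$.

(ii) *For large $n$ and all $\beta\in R^p$, $\ r_n(\beta)-r_n(\hat\beta)\le Cn\log(2+|\beta-\hat\beta|)$.*

Write $\beta=\hat\beta+h/\sqrt n$ and $d=|\beta-\hat\beta|$. By (6), $f_n$ is proportional to

$$Q_n(h)=\pi(\beta)\exp\{l_n(\beta)-l_n(\hat\beta)+r_n(\beta)-r_n(\hat\beta)\}.$$

It suffices to show that $Q_n$ converges in $L_1$ to $Q(h)=\pi(\beta_0)e^{-h^TI_0h/2}$.

Take $c$ and $\eta$ from Lemma 1(iii), decreasing $\eta$ so that $\pi$ is bounded on $\{|\beta-\beta_0|\le2\eta\}$. Taylor's formula for $d\le\eta$, and concavity along rays from $\hat\beta$ for $d>\eta$, give

$$l_n(\beta)-l_n(\hat\beta)\le-cn\,d\min(d,\eta). \tag{8}$$

On $\{d\le\eta\}$, Lemma 3(i) gives $|r_n(\beta)-r_n(\hat\beta)|\le Cn^{1/2-a}|h|$. Hence $Q_n(h)\to Q(h)$ for each $h$, by Lemma 1(ii) and (A5). By (8), $Q_n(h)\le Ce^{|h|-c|h|^2}$ on this set. Dominated convergence shows that $Q_n\mathbf 1\{d\le\eta\}\to Q$ in $L_1$.

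On $\{d>\eta\}$ we have $r_n(\beta)-r_n(\hat\beta)\le c\eta nd/2$ for large $n$. This follows from Lemma 3(ii) when $d$ exceeds a sufficiently large fixed $R$, and from Lemma 3(i) when $d\le R$. With (8), it gives $Q_n(h)\le\pi(\beta)e^{-c\eta^2n/2}$. Therefore

$$\int_{d>\eta}Q_n(h)\,dh\le n^{p/2}e^{-c\eta^2n/2}\to0.\qquad\square$$

4.2. *Proof of Theorem* 3.2. We use the invariance principle in the following standard form, which goes back to Prokhorov [24] and is a special case of [23, Theorem VIII.13].

*For each $n$, let $Y_{ni}$ be finitely many independent centered variables attached to nonrandom times $t_{ni}\in(0,\tau]$. Suppose that $\sum_i\mathrm E|Y_{ni}|^3\to0$ and that $\sum_{t_{ni}\le t}\mathrm EY_{ni}^2\to U(t)$ for each $t$, with $U$ continuous. Then $\sum_{t_{ni}\le\,\cdot}Y_{ni}\xrightarrow{d}W\circ U$ in $D[0,\tau]$.*

Fix $h$ and let $\beta=\hat\beta+h/\sqrt n$, which tends to $\beta_0$. Since $x\le y$, (4) and (5) give

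$$\mathrm E_\beta A^c(\tau)\le\int_0^\tau\!\!\int_0^\infty e^{-S(t,\beta)y}\gamma_t(y)\,dy\,k(t)\lambda(t)\,dt=O(1/n).$$

As $A^c$ is nondecreasing, $\sqrt nA^c\to0$ uniformly in probability. Only the jumps $\xi_i=1-e^{-V_i/S_i}$ remain.

Let $\zeta_1,\dots,\zeta_q$ be independent standard exponential variables. The law of $(V_i)$ has density $\Lambda=\prod_iu_i(\zeta_i)/m_i$ with respect to the law of $(\zeta_i)$. By independence and (7),

$$(\mathrm E|\Lambda-1|)^2\le\mathrm E\Lambda^2-1\le(1+Cn^{-2a})^n-1\to0.$$

The total variation distance between the two laws thus tends to zero, and we may replace $(V_i)$ by $(\zeta_i)$. After this replacement,

$$\sqrt n\Bigl(\sum_{t_i\le t}\xi_i-\hat A(t)\Bigr)=\sum_{t_i\le t}\frac{\sqrt n(\zeta_i-1)}{S_i}+\sqrt n\bigl(\hat A_\beta(t)-\hat A_{\hat\beta}(t)\bigr)-R_n(t),$$

where $0\le R_n(t)\le\sqrt n\sum_i\zeta_i^2/S_i^2$, because $0\le y-(1-e^{-y})\le y^2$.

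The bound on $R_n$ has mean $O(n^{-1/2})$. The middle term tends to $-h^Te_0(t)$ uniformly, by the mean value theorem and Lemma 1(ii). In the first term, the variance tends to $U_0(t)$ by Lemma 1(ii), and the third absolute moments add up to $O(n^{-1/2})$ by (4). This term therefore converges in distribution to $W\circ U_0$, and the theorem follows from Slutsky's lemma. $\square$

## APPENDIX: PROOFS OF THE LEMMAS

PROOF OF LEMMA 1. Part (i) holds because $X_1$ has a continuous law and $\Pr(T_1=\tau)>0$.

For (ii), the model gives, for $k=0,1$,

$$\mathrm E\bigl[Z_1^{\otimes k}\delta_1\mathbf 1\{T_1\le t\}\bigr]=\int_0^ts_k\,dA_0. \tag{9}$$

By the Glivenko–Cantelli theorem, with bounded weights, we have almost surely and uniformly in $t$

$$n^{-1}\#\{i:t_i\le t\}\to\int_0^ts_0\,dA_0,\qquad n^{-1}\nabla^kS(t,\beta_0)\to s_k(t)\quad(k=0,1,2).$$

By (A3), the functions $n^{-1}\nabla^kS(t,\cdot)$ are uniformly Lipschitz near $\beta_0$. So $\beta_0$ may be replaced on the left by any $\beta_n\to\beta_0$.

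Let $\Psi$ be continuous wherever its first argument is positive. Since $s_0\ge s_0(\tau)>0$, the function $\Psi(s_0,s_1,s_2)$ has one-sided limits everywhere on $[0,\tau]$. It is thus a uniform limit of step functions. It follows that, uniformly in $t$,

$$\frac1n\sum_{t_i\le t}\Psi\Bigl(\frac Sn,\frac{\nabla S}n,\frac{\nabla^2S}n\Bigr)(t_i,\beta_n)\to\int_0^t\Psi(s_0,s_1,s_2)\,s_0\,dA_0.$$

The choices $\Psi=s_2/s_0-(s_1/s_0)^{\otimes2}$, $\Psi=1/s_0^2$ and $\Psi=-s_1/s_0^2$ give (ii).

For (iii), $-\nabla^2l_n$ is a sum of covariance matrices, so $l_n$ is concave. The eigenvalue bound follows from (A4), because (ii) holds along every sequence $\beta_n\to\beta_0$. The choice $\Psi=s_1/s_0$, the strong law and (9) give $\nabla l_n(\beta_0)=o(n)$. Hence, on any fixed sphere about $\beta_0$ of radius at most $2\eta$, eventually $l_n<l_n(\beta_0)$. The maximizer then exists, is unique and lies inside that sphere. $\square$

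PROOF OF LEMMA 2. For $s>0$ we have $0\le(e^s-1)/s-1\le se^s$. By (4), $\theta_i\le1/4$ for large $n$. Hence (5) gives

$$|u_i(v)-1|\le K\theta_ive^{v/4}+K(v/S_i)^a\le Cn^{-a}\bigl(ve^{v/4}+v^a\bigr).$$

The last factor is square integrable against $e^{-v}dv$, which proves the first claim. By the Cauchy–Schwarz inequality, $m_i$ and $m_i\mathrm E_\beta V_i=\int vu_ie^{-v}dv$ are both $1+O(n^{-a})$. Finally,

$$0\le\int u_i^2e^{-v}dv-m_i^2\le\int(u_i-1)^2e^{-v}dv,$$

which gives the last relation in (7). $\square$

PROOF OF LEMMA 3. (i) In the variable $y$,

$$\theta_im_i=\int_0^\infty(e^{w_iy}-1)\,e^{-S_iy}\,\frac{\gamma_{t_i}(y)}{y}\,dy.$$

The gradient of the integrand is at most $KM(w_i+S_i)e^{-(S_i-w_i)y}$ in norm, so we may differentiate under the integral. The logarithmic derivative of the integral is the posterior mean of the logarithmic derivative of the integrand. This is Fisher's identity, and here it reads

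$$\nabla\log(\theta_im_i)=\mathrm E_\beta\Bigl[z_i\,\frac{\theta_iV_i}{1-e^{-\theta_iV_i}}-V_i\,\frac{\nabla S_i}{S_i}\Bigr].$$

Subtract $\nabla\log\theta_i=z_i-\nabla S_i/S_i$ and use $1\le s/(1-e^{-s})\le1+s$. By (4) and (7),

$$|\nabla\log m_i|\le M\theta_i\,\mathrm E_\beta V_i+M\,|\mathrm E_\beta V_i-1|=O(n^{-a}).$$

There are at most $n$ such terms. Differentiating (3), written in the variable $y$, gives

$$|\nabla\rho_n|\le\int_0^\tau\!\!\int_0^\infty MSe^{-Sy}\gamma_t(y)\,dy\,k(t)\lambda(t)\,dt\le MK\int_0^\tau k(t)\lambda(t)\,dt.$$

This proves (i).

(ii) For every $\beta$, Frullani's integral and the inequality $(1-\theta)\log\frac1{1-\theta}\le\theta$ give

$$m_i\le\frac K{\theta_i}\int_0^\infty\frac{e^{-(1-\theta_i)v}-e^{-v}}{v}\,dv=\frac K{\theta_i}\log\frac1{1-\theta_i}\le K\Bigl(1+\log\frac1{1-\theta_i}\Bigr).$$

By Lemma 1(i), at least one other subject is at risk at $t_i$, so

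$$\frac1{1-\theta_i}=1+\frac{w_i}{S_i-w_i}\le1+e^{2M|\beta|}.$$

Thus $m_i\le2K(1+M|\beta|)$. Since $\rho_n\ge0$, we obtain $r_n(\beta)\le n\log\bigl(2K(1+M|\beta|)\bigr)$.

At $\hat\beta$, the inequality $1-(1-x)^S\le Sx$, valid for $S\ge1$, gives $\rho_n(\hat\beta)=O(n)$. Together with (7), this shows that $r_n(\hat\beta)\ge-Cn$. As $\hat\beta$ is bounded, (ii) follows. $\square$

This completes the proof of Theorems 3.1–3.3. The method also gives a small extension.

REMARK. Condition (C1) can be omitted. Assume only (C2), and split $\gamma_t$ into its restrictions to $y\le y_0$ and $y>y_0$, where $y_0=\min(\varepsilon,1)$. The first part satisfies (5), so the estimates above apply to it. The second satisfies $\int_{y_0}^\infty\gamma_t(y)\,dy/y\le K'$ for a constant $K'$, because $\int g_t=1$. It enters in three places.

- It adds at most $K'/S$ to $\int e^{-Sy}\gamma_t(y)\,dy$, since $ye^{-Sy}\le1/S$. The bounds on $\nabla\rho_n$ and $A^c$ therefore persist.
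- For every $\beta$ it adds at most $K'$ to $m_i$, since $(e^{\theta v}-1)e^{-v}\le\theta$. Lemma 3(ii) therefore persists.
- For $\beta$ in a compact set it adds at most $K'\theta_i^{-1}\sup_{v>y_0S_i}(1+v)e^{-3v/4}=O(e^{-c'n})$ to $\int(1+v)u_ie^{-v}dv$, for some $c'>0$. The first two relations in (7), and hence Lemma 3(i), therefore persist. Deleting this part changes the law of $(V_i)$ by $O(ne^{-c'n})$ in total variation, after which Section 4.2 applies.

## REFERENCES

[1] Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

[2] Bladt, M. and González Cázares, J. (2025). Bayesian non-parametric survival estimation: Stochastic hyperparameter sequences and distribution splicing. arXiv:2505.01604.

[3] Brunel, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

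[4] Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152** 53–99.

[5] Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

[6] De Blasi, P. and Hjort, N. L. (2007). Bayesian survival analysis in proportional hazard models with logistic relative risk. *Scand. J. Statist.* **34** 229–257.

[7] De Blasi, P. and Hjort, N. L. (2009). The Bernstein–von Mises theorem in semiparametric competing risks models. *J. Statist. Plann. Inference* **139** 2316–2328.

[8] Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

[9] Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2** 183–201.

[10] Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge Univ. Press.

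[11] Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

[12] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

[13] Jeon, Y., Huang, Y., Kim, H. J., Halabi, S. and Kim, M.-O. (2026). External risk prediction informed Bayesian survival analysis. arXiv:2608.28887.

[14] Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49** 214–224.

[15] Kalbfleisch, J. D. (1978). Non-parametric Bayesian analysis of survival time data. *J. Roy. Statist. Soc. Ser. B* **40** 214–221.

[16] Kim, Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. *Ann. Statist.* **34** 1678–1700.

[17] Kim, Y. and Lee, J. (2003). Bayesian analysis of proportional hazard models. *Ann. Statist.* **31** 493–511.

[18] Kim, Y. and Lee, J. (2003). Bayesian bootstrap for proportional hazards models. *Ann. Statist.* **31** 1905–1922.

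[19] Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* **32** 1492–1512.

[20] Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **44** 226–233.

[21] Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* **22**. arXiv:1907.09611.

[22] Ning, B. Y.-C. and Castillo, I. (2024). Bayesian multiscale analysis of the Cox model. *Bernoulli* **30**.

[23] Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

[24] Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.* **1** 157–214.

[25] Tsiatis, A. A. (1981). A large sample study of Cox's regression model. *Ann. Statist.* **9** 93–108.
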